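\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\sI}{\sigma^{\mathrm{in}}}
\newcommand{\sO}{\sigma^{\mathrm{out}}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\txi}{\tilde{\xi}}

\title{Optimal Transport on a Graph with Limited Memory:\\
routing policies and tight worst-case bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The margin-constrained bag-of-paths models of Guex, Kivim\"aki and Saerens answer a transport problem on a graph with a routing policy: a killed Markov chain that starts from the supply distribution and stops in the demand distribution. A walker following such a policy has no memory. This is harmless for the expected cost of a trip. The present work asks what it does to the higher moments, when routes and destinations may be chosen freely. For fixed $1<p<\infty$, the $L^p$ norm of the trip cost under the best policy with $k$ memory states is compared with the Wasserstein cost $W_p$. The worst case is taken over strongly connected directed graphs with $n$ nodes, nonnegative edge costs and all margins. Without memory, the ratio is of order $n^{(p-1)/(2p)}$, which is $n^{1/4}$ for $p=2$, and this order is attained on unweighted trees. With $k\ge2$ states and $n\ge4k$, the ratio exceeds one by an amount of order $1/k^2$, whatever the size of the graph. The implied constants depend on $p$ only. The upper bounds come from explicit policies built from Kantorovich potentials.

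\medskip
\noindent{\bf Keywords}: Network Science, Optimal Transportation, Bag of Paths, Killed Markov Process, Wasserstein Distance, Finite Memory.
\end{abstract}

\section{Introduction}

\subsection{General introduction and motivation}

A transport of goods over a network can be described by a probability distribution on paths, or \emph{bag of paths}. It can also be described by a \emph{policy}, which tells a walker in each node how to draw the next edge and when to stop. A policy is much easier to deploy, because the walker carries no destination, route or clock.

\citet{GKS} use both descriptions. They optimize over bags of paths with prescribed starting and ending distributions, the \emph{margins}. They then compute the expected flow on each edge and normalize these flows into a policy. The last step preserves the margins and the expected cost, but it need not preserve the bag. Take their hitting-paths model on a single undirected edge with uniform margins. Every path in the bag has at most one step, whereas a walker following the policy may cross the edge any number of times.

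The difference matters as soon as one long trip is worse than several short ones, as with passengers or perishable goods. The usual criterion is then the $L^p$ norm of the trip cost for some $p>1$. Its minimum over all bags is the Wasserstein cost $W_p$. This leads to the question studied here: \emph{how close to $W_p$ can a killed Markov process with the right margins come, and how does the answer change if the walker is given a little memory?}

\subsection{Related work}

The bag-of-paths framework is developed in \citet{Francoisse}, and its version with prescribed margins in \citet{Guex16} and \citet{GKS}. Killing a given random walk at node-dependent rates, so as to reach a given distribution, is the local stopping rule of \citet{LW}. \citet{CGPT} transport mass over a network with a fixed time horizon, which presupposes a clock. In Euclidean space, \citet{DF} realize transport maps by time-independent vector fields, but their particles are still stopped by a clock at time one.

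It is classical in Markov decision theory that a stationary policy can reproduce the expected flows of a history-dependent one; see \citet{Altman} and, for general spaces, \citet{Laroche}. This construction is recalled in Lemma~\ref{lem:flow}. It settles our question for $p=1$, where memory is useless. For $p>1$ the criterion is no longer a function of the flows of a bag. We are not aware of earlier work on the best policy for this criterion under margin constraints.

Several ideas in the proofs come from elsewhere. Treating paths with fewer and with more than $\sqrt n$ edges separately is a standard device in shortest-path algorithms \citep{UY}. Lemma~\ref{lem:short} combines the path method for Poincar\'e inequalities \citep{DS} with a dyadic argument of Marcinkiewicz type. Lemma~\ref{lem:bit} is an inequality of Hardy type, akin to the comparison between $W_2$ and a weighted $\dot H^{-1}$ norm in \citet{Peyre}. \citet{Cavalletti} used level sets of a Kantorovich potential to split a $W_2$-optimal transport into $W_1$-optimal ones, and Lemma~\ref{lem:local} rests on a quantized form of this idea.

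\subsection{Main contributions}

Fix $1<p<\infty$. Let $R_{p,k}(n)$ be the worst ratio between the $L^p$ cost of the best $k$-state policy and $W_p$, over strongly connected directed graphs with $n\ge2$ nodes, nonnegative costs and all margins. The contributions are
\begin{itemize}
\item the order of this ratio for memoryless policies,
\[
\frac1{1100}\Big(\frac np\Big)^{\frac{p-1}{2p}}\le R_{p,1}(n)\le180\,(pn)^{\frac{p-1}{2p}}
\]
(Propositions~\ref{prop:up1} and~\ref{prop:low1});
\item the rate at which memory removes the loss: for $k\ge2$ and $n\ge4k$,
\[
1+\frac{c_p}{k^2}\le R_{p,k}(n)\le1+\frac{K_p}{k^2},
\]
where $c_p,K_p>0$ depend on $p$ only (Propositions~\ref{prop:upk} and~\ref{prop:lowk}).
\end{itemize}
Hence, as $\varepsilon\to0$, $\frac12\log_2(1/\varepsilon)+O_p(1)$ bits of memory are necessary and sufficient to come within a factor $1+\varepsilon$ of $W_p$ on all graphs.

One might have expected the rate $1/k$, since a continuous-time Markov clock with $k$ states has relative variance at least $1/k$ \citep{AS}. The policies built here do better by storing rounded values of the dual prices of the transport problem.

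Section~\ref{sec:form} sets up the problem. Section~\ref{sec:one} treats memoryless policies and Section~\ref{sec:k} policies with memory. Section~\ref{sec:ill} compares them with policies of minimal expected cost, and Section~\ref{sec:concl} concludes.

\section{The limited-memory transport formalism}\label{sec:form}

\subsection{Background and notation}

\paragraph{Notation.}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $n$ nodes and edge costs $c_{ij}\ge0$. An undirected edge is a pair of opposite edges. A path $\wp$ may repeat nodes and may have length zero. Its total cost is $\tc(\wp)$, and its total for other edge weights $\xi$ is $\txi(\wp)$. The least cost from $i$ to $j$ is $d(i,j)$. A \emph{bag} is a probability distribution $\Pp$ on paths. Its margins $\sI$ and $\sO$ are the laws of the starting node $S$ and of the ending node $E$. Its \emph{flow} on an edge is the expected number of passages through that edge.

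Throughout, $1<p<\infty$. The symbols $c_p$ and $K_p$ denote positive constants that depend only on $p$ and may change from line to line.

\paragraph{Optimal bags.}
For given margins,
\[
W_p\triangleq\min_{\Pp}\Big(\sum_\wp \Pp(\wp)\,\tc(\wp)^p\Big)^{1/p}
\]
is the Wasserstein cost associated with $d$, and a minimizer is called \emph{optimal}. An optimal bag contains only least-cost paths. We always take these paths to be simple, so there are finitely many. By Kantorovich duality \citep{Villani}, there are vectors $u,w$ such that
\begin{equation}\label{eq:dual}
w_y-u_x\le d(x,y)^p\qquad\text{for all }x,y\in\mathcal V,
\end{equation}
with equality whenever the optimal bag contains a path from $x$ to $y$.

Suppose that two paths of an optimal bag pass through the same node. Let $A,A'$ be their costs before this node and $B,B'$ their costs after it. Exchanging their second parts preserves the margins, so strict convexity of $z\mapsto z^p$ gives
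\begin{equation}\label{eq:swap}
(A-A')(B-B')\le0 .
\end{equation}

\subsection{Problem definition}

\begin{definition}
A \textbf{$k$-state policy} is a time-homogeneous Markov chain on $\mathcal V\times\{1,\dots,k\}$ that is killed after finitely many steps almost surely, and whose first coordinate follows an edge of $\mathcal G$ at each step. Its first node must have law $\sI$ and its last node law $\sO$. The initial memory state may depend on the first node. A $1$-state policy is called \textbf{memoryless}.
\end{definition}

Write $C$ for the cost of the random path followed by the walker, and $\|C\|_p=(\Ex C^p)^{1/p}$. All moments of $C$ are finite because the chain is finite. Let $W_{p,k}$ be the infimum of $\|C\|_p$ over $k$-state policies. Each policy defines a bag, so $W_{p,k}\ge W_p$. We study
\[
R_{p,k}(n)\triangleq\sup W_{p,k}/W_p ,
\]
where the supremum is over graphs with $n$ nodes, costs and margins such that $W_p>0$.

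\subsection{From flows to policies}

We need the classical construction of a policy from flows, in a form that allows parallel arcs.

\begin{lemma}\label{lem:flow}
Consider a finite set of states, finitely many arcs $e$ with flows $x_e>0$, and probability vectors $\sI,\sO$ such that, for every state $i$,
\begin{equation}\label{eq:bal}
\bar n_i\triangleq\sI_i+\sum_{e\text{ into }i}x_e=\sO_i+\sum_{e\text{ out of }i}x_e .
\end{equation}
Discard the states with $\bar n_i=0$. Start a chain from $\sI$. In state $i$, let it take an outgoing arc $e$ with probability $x_e/\bar n_i$ and be killed with probability $\sO_i/\bar n_i$.

This chain is killed almost surely, and its last state has law $\sO$. The expected number of uses of $e$ is $x_e$ if $e$ is reachable from the support of $\sI$, and zero otherwise. The time reversal of the chain is the chain built from the reversed arcs and the exchanged margins.
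\end{lemma}

\begin{proof}
No arc leaves the set $\mathcal R$ of reachable states. Summing (\ref{eq:bal}) over $\mathcal R$ shows that no arc enters it either. By the same summation, a nonempty subset of $\mathcal R$ with no exit and no killing would have no initial mass and no entering arc, which is impossible. So the transition matrix $Q$ on $\mathcal R$ is transient. Equation (\ref{eq:bal}) reads $\bar n=\sI+Q^\top\bar n$ on $\mathcal R$, which identifies $\bar n_i$ as the expected number of visits to $i$. The flows and the ending law follow.

A trajectory with states $i_0,\dots,i_t$ and arcs $e_1,\dots,e_t$ has probability
\[
\sI_{i_0}\,x_{e_1}\cdots x_{e_t}\,\sO_{i_t}\big/(\bar n_{i_0}\cdots\bar n_{i_t}),
\]
and this expression is symmetric under reversal.
\end{proof}

Applied to the flows of either model of \citet{GKS}, the lemma returns their routing policy together with its killing rates. Policies can be combined in two ways.

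\begin{lemma}\label{lem:comb}
(a) If the ending law of a $k_1$-state policy is the starting law of a $k_2$-state policy, then running one after the other is a $(k_1+k_2)$-state policy. Its $L^p$ cost is at most the sum of the two $L^p$ costs.

(b) A finite mixture of $k$-state policies, such that each node can be visited by at most $N$ of them, is an $Nk$-state policy.
\end{lemma}

\begin{proof}
(a) Use disjoint memory states. When the first policy would stop in node $i$, draw the initial state of the second conditionally on $i$, and make its first decision at once. The bound is Minkowski's inequality.

(b) In each node, number the policies that can visit it. The walker stores the local number of its policy and the state of that policy. The number is updated along each edge.
\end{proof}

\section{Memoryless policies}\label{sec:one}

A memoryless walker makes long trips for two reasons. Where opposite flows share nodes, it diffuses. If opposite flows are cancelled, it may instead be carried along a long route that has no exit. We keep some paths with few edges, on which diffusion is limited, and reroute the rest at minimal expected cost.

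\subsection{The cost collected on short paths}

\begin{lemma}\label{lem:short}
In the setting of Lemma~\ref{lem:flow}, suppose that some arcs are grouped into arc-disjoint \textbf{marked paths}, each with at most $t$ arcs, where $t\ge1$. Suppose that all arcs of a marked path $\wp$ have the same flow $z(\wp)$. Suppose also that the marked paths starting in $i$ have total flow at most $\sI_i$, and those ending in $i$ at most $\sO_i$. Let $\xi\ge0$ be arc weights that vanish on unmarked arcs. Then the total weight $Y$ collected by the chain satisfies
\[
\|Y\|_p\le60\,p\,t^{1-1/p}\Big(\sum_\wp z(\wp)\,\txi(\wp)^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
\emph{An exponential moment.} Let $\lambda>0$ satisfy $\lambda\txi(\wp)\le1/(6t)$ for all marked paths. We claim that
\begin{equation}\label{eq:exp}
\Ex[\exp(\lambda Y)-1]\le4\lambda\sum_\wp z(\wp)\txi(\wp).
\end{equation}
Put $\omega_e=\exp(\lambda\xi_e)-1$. Then
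\[
\tilde\omega(\wp)\le\exp(\lambda\txi(\wp))-1\le2\lambda\txi(\wp)\le1/(t+2).
\]
Let $1+h_i$ be the expectation, starting from $i$, of the exponential of $\lambda$ times the weight collected in the first $s$ steps. The number $h_i$ is finite, nonnegative and nondecreasing in $s$. Conditioning on the first step therefore gives
\begin{equation}\label{eq:sub}
\bar n_ih_i-\sum_{e:\,i\to j}x_eh_j\le\sum_{e:\,i\to j}x_e\omega_e(1+h_j).
\end{equation}
Let $h_\wp$ be the maximum of $h$ on $\wp$. Multiply (\ref{eq:sub}) by $h_i$, sum over $i$ and use (\ref{eq:bal}). This yields
\[
\frac12\sum_{e:\,i\to j}x_e(h_i-h_j)^2+\frac12\sum_i(\sI_i+\sO_i)h_i^2
\le\sum_\wp z(\wp)\tilde\omega(\wp)(h_\wp+h_\wp^2).
\]
List the values of $h$ along a marked path and add a zero at both ends. The resulting sequence has at most $t+2$ increments, and their absolute values sum to at least $2h_\wp$. Their squares thus sum to at least $4h_\wp^2/(t+2)\ge4\tilde\omega(\wp)h_\wp^2$. So the left side is at least $2\sum z\tilde\omega h_\wp^2$, and hence $\sum z\tilde\omega h_\wp^2\le\sum z\tilde\omega h_\wp$. The Cauchy--Schwarz inequality now gives $\sum z\tilde\omega h_\wp\le\sum z\tilde\omega$. Summing (\ref{eq:sub}) itself over $i$, we obtain
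\[
\sum_i\sI_ih_i\le\sum_\wp z\tilde\omega(1+h_\wp)\le2\sum_\wp z\tilde\omega\le4\lambda\sum_\wp z\txi .
\]
Letting $s\to\infty$ proves (\ref{eq:exp}).

\emph{Summing over scales.} For $a\in\mathbb Z$, let $Y_a$ be the weight collected on the marked paths with $2^{a-1}<\txi\le2^a$. Put
\[
b_a=6pt\,2^a,\qquad y_a=Y_a/b_a,\qquad H^p=\sum_ab_a^p\big(\exp(py_a)-1\big).
\]
Apply (\ref{eq:exp}) to each scale separately, with $\lambda=p/b_a$. Since $b_a\le12pt\,\txi$ at scale $a$,
\[
\Ex H^p\le4p\,(12pt)^{p-1}\sum_\wp z\,\txi^{\,p}.
\]
For $y\ge0$ we have $\exp(y)-1\ge\max(y,y^2)$, hence $\exp(py)-1\ge\max(y,y^{2p})$. If $b_a\ge H>0$, then $Y_a\le H^{1-p}b_a^py_a$, and these terms sum to at most $H$. If $b_a<H$, then $Y_a\le(b_aH)^{1/2}$, and these terms sum to less than $4H$. Thus $Y\le5H$, which is also true when $H=0$. The lemma follows.
\end{proof}

\subsection{Construction of the policy}

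\begin{proposition}\label{prop:up1}
On every strongly connected graph with $n$ nodes and nonnegative costs, and for all margins,
\[
W_{p,1}\le180\,(pn)^{\frac{p-1}{2p}}\,W_p .
\]
\end{proposition}

\begin{proof}
\emph{The flows.} Let $\Pp$ be an optimal bag and let $D\in\{1,\dots,n\}$. Call a path \emph{short} if it has fewer than $D$ edges, and \emph{long} otherwise. Consider the following linear program. We keep an amount $z(\wp)\in[0,\Pp(\wp)]$ of each short path free of charge, and set $z=0$ on long paths. We connect the margins of $\Pp-z$ by edge flows $x_{ij}\ge0$, and we minimize $\sum c_{ij}x_{ij}$.

This program is feasible and bounded. Fix an optimal solution, and optimal multipliers $f_i$ for the conservation constraints. Write $\Delta f(\wp)$ for the increase of $f$ from the start of $\wp$ to its end. The Lagrange function is
\[
\sum_{(i,j)}x_{ij}(c_{ij}+f_i-f_j)+\sum_\wp(\Pp(\wp)-z(\wp))\,\Delta f(\wp),
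\]
so complementary slackness gives:
\begin{itemize}
\item[(i)] $f_j-f_i\le c_{ij}$ on all edges, with equality if $x_{ij}>0$;
\item[(ii)] $\Delta f(\wp)\ge0$ if $z(\wp)>0$;
\item[(iii)] $\Delta f(\wp)\le0$ if $\wp$ is short and $z(\wp)<\Pp(\wp)$.
\end{itemize}
By (i), the total ascent of $f$ along any path is at most the cost of the path. If $\Delta f\ge0$, so is the total descent.

Apply Lemma~\ref{lem:flow} with one \emph{marked} arc of flow $z(\wp)$ for each step of each kept path, and one \emph{plain} arc for each $x_{ij}>0$. The result is a memoryless policy with the right margins.

\emph{Splitting the cost.} Say that an arc $i\to j$ \emph{climbs} the level $\theta\in\mathbb R$ if $f_i<\theta\le f_j$. By (i), the cost paid on plain arcs is the integral over $\theta$ of the number of times that plain arcs climb $\theta$. Between two climbs of a level the walker must descend through it, and only marked arcs descend. Let $\Theta$ be the random set of levels climbed at least once by a plain arc, and $|\Theta|$ its Lebesgue measure. Then
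\[
C\le|\Theta|+Y,
\]
where $Y$ is the total of the weights $\xi_{ij}=c_{ij}+(f_i-f_j)_+$ collected on marked arcs. By (ii), $\txi\le2\tc$ on kept paths. Lemma~\ref{lem:short} gives
\begin{equation}\label{eq:Y}
\|Y\|_p\le120\,p\,(D-1)^{1-1/p}\,W_p .
\end{equation}
This also holds for $D=1$, when there are no marked arcs.

\emph{The climbed levels.} The probability that $\theta\in\Theta$ is at most the total flow of the plain arcs climbing $\theta$. As plain arcs never descend, this is the net amount that $\Pp-z$ moves into $\{f\ge\theta\}$. By (iii), short paths contribute nothing positive. Therefore
\begin{equation}\label{eq:theta}
\Pr(\theta\in\Theta)\le\Pp\big(\wp\text{ is long and }f_S<\theta\le f_E\big).
\end{equation}
Sort the nodes by their value of $f$, and call every $D$-th node a \emph{landmark}. Let $\rho(\theta)$ be the distance from $\theta$ to the nearest value of $f$ at a landmark. Along a path counted in (\ref{eq:theta}), the values of $f$ lie in an interval of length at most $\tc(\wp)$ that contains $\theta$. The path has more than $D$ distinct nodes, so this interval contains the value of a landmark. Hence $\rho(\theta)\le\tc(\wp)$. Each path is counted for a set of levels of measure at most $\tc(\wp)$, so
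\[
\Ex\int_\Theta\rho(\theta)^{p-1}\,d\theta\le\sum_\wp\Pp(\wp)\,\tc(\wp)^p=W_p^p .
\]
There are at most $n/D$ landmarks, so the set $\{\rho\le s\}$ has measure at most $2sn/D$. By rearrangement,
\[
\int_\Theta\rho(\theta)^{p-1}\,d\theta\ge\int_0^{|\Theta|}\Big(\frac{Dy}{2n}\Big)^{p-1}dy=\frac1p\Big(\frac D{2n}\Big)^{p-1}|\Theta|^p .
\]
Since $p^{1/p}2^{1-1/p}\le3$, we obtain
\begin{equation}\label{eq:Th}
\big\||\Theta|\big\|_p\le3\,(n/D)^{1-1/p}\,W_p .
\end{equation}
Take $D=\lceil\sqrt{n/p}\,\rceil$. The sum of (\ref{eq:Y}) and (\ref{eq:Th}) is then at most $(120p^{1/p}+3)(pn)^{(p-1)/(2p)}W_p$, and $p^{1/p}<1.45$.
\end{proof}

\subsection{A matching lower bound}

The lower bound has to cover every choice of transition probabilities. The next lemma shows that a line cannot carry balanced two-way traffic without delaying the walkers, however these probabilities are tuned.

\begin{lemma}\label{lem:line}
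Let $L$ be a power of two and $D=4L+1$. Consider the random walk on $\{0,\dots,D\}$ with conductance $\kappa_r>0$ on the edge $\{r-1,r\}$. Let $\kappa_{\mathrm{eff}}=(\sum_r1/\kappa_r)^{-1}$, and let $\tau_r$ be the expected time to reach $\{0,D\}$ from $r$. Then
\[
\sum_{r=1}^{D-1}(\kappa_r+\kappa_{r+1})\,\tau_r^{p-1}\ge\frac{\kappa_{\mathrm{eff}}\,L^{2p}}{(6p)^{p-1}} .
\]
\end{lemma}

\begin{proof}
Put $I_r=\kappa_r(\tau_r-\tau_{r-1})$. The first-step equations are $I_r-I_{r+1}=\kappa_r+\kappa_{r+1}$. After reflecting the line if necessary, we have $I_{2L+1}\ge0$ on the middle edge. For $r\le2L$ it follows that
\[
I_r\ge V_r\triangleq\kappa_r+\dots+\kappa_{2L}.
\]
So $\tau$ increases up to $2L$, and the sum in the statement is at least $V_r\tau_r^{p-1}$ for each $r\le2L$.

Choose $r\in\{1,2,4,\dots,L\}$ to maximize $V_r\,r^{2(p-1)}$. By the Cauchy--Schwarz inequality, $V_L\ge L^2\kappa_{\mathrm{eff}}$, so the maximum is at least $\kappa_{\mathrm{eff}}L^{2p}$. It remains to show that $\tau_r\ge r^2/(6p)$. This is clear for $r=1$. Otherwise, maximality gives
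\[
\sum_{s=r/2}^{r-1}\frac{\kappa_s}{V_s}\le\log\frac{V_{r/2}}{V_r}\le(p-1)\log4 .
\]
A second use of the Cauchy--Schwarz inequality yields
\[
\tau_r\ge\sum_{s=r/2}^{r-1}\frac{V_s}{\kappa_s}\ge\frac{(r/2)^2}{(p-1)\log4}\ge\frac{r^2}{6p}.\qedhere
\]
\end{proof}

\begin{definition}\label{def:comb}
The \textbf{comb} with parameters $q,D$ is the following undirected tree with unit costs. Its spine is a line of $qD$ edges. At each of the positions $0,D,\dots,qD$ hangs a tooth, which is a line of $D$ edges. The tips of the teeth are numbered $0,\dots,q$. The margin $\sI$ is uniform on the tips $0,\dots,q-1$, and $\sO$ is uniform on the tips $1,\dots,q$.
\end{definition}

Sending each tip to the next one shows that $W_p\le3D$ on the comb.

\begin{proposition}\label{prop:low1}
For every $n\ge2$ there is an undirected tree with $n$ nodes and unit costs, with margins such that $W_p>0$ and
\[
W_{p,1}\ge\frac1{1100}\Big(\frac np\Big)^{\frac{p-1}{2p}}W_p .
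\]
\end{proposition}

\begin{proof}
If $n<128p$, the factor is below one and there is nothing to prove. Otherwise, let $L$ be the largest power of two with $32L^2/p\le n$. Then $(L/p)^2>n/(128p)\ge1$. Take the comb with $D=4L+1$ and $q=\lceil L/p\rceil\le L$. It has $(2q+1)D+1\le32L^2/p$ nodes. Attach any missing nodes to the first node of the spine. Fix a memoryless policy, with flows $x_{ij}$ and with $\|C\|_p=M$.

Consider an inner tooth, that is, one numbered from $1$ to $q-1$. Label its nodes $0,\dots,D$ from base to tip. Supply equals demand at the tip, so $x_{r-1,r}=x_{r,r-1}\triangleq\kappa_r$. If some $\kappa_r$ vanishes, the tooth is never crossed, and we set $\kappa_{\mathrm{eff}}=0$. Otherwise, since no walker stops at $1,\dots,D-1$, the policy at these nodes is the walk of Lemma~\ref{lem:line}. The tip is left $\kappa_D$ times on average. Each time, the walker reaches the base before returning with probability $\kappa_{\mathrm{eff}}/\kappa_D$. So the expected number of crossings from tip to base is $\kappa_{\mathrm{eff}}$. Let $G$ be the sum of $\kappa_{\mathrm{eff}}$ over the inner teeth.

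\emph{Few crossings force long trips.} A walker with $E\ne S$ either starts at tip $0$ or crosses an inner tooth from tip to base. Hence $\Pr(E\ne S)\le1/q+G$. The displacement along the spine has mean $D$, is at most $C$, and vanishes when $E=S$. H\"older's inequality gives
\begin{equation}\label{eq:few}
D\le M\,(1/q+G)^{1-1/p}.
\end{equation}

\emph{Many crossings force long trips.} Let $\zeta_i$ be the expected remaining cost from node $i$, and $\zeta^*$ its maximum along the trip. At each time, the current value of $\zeta$ is at most the conditional expectation of $C$ given the past. Doob's inequality therefore gives $\|\zeta^*\|_p\le\frac p{p-1}M$. Consequently,
\[
\sum_{(i,j)}x_{ij}\,\zeta_i^{p-1}\le\Ex\big[C\,(\zeta^*)^{p-1}\big]\le\Big(\frac p{p-1}\Big)^{p-1}M^p\le3M^p .
\]
Inside a tooth with $\kappa_{\mathrm{eff}}>0$ we have $\zeta_r\ge\tau_r$. Lemma~\ref{lem:line} thus yields
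\begin{equation}\label{eq:many}
3M^p\ge G\,L^{2p}/(6p)^{p-1}.
\end{equation}

If $G\le1/q$, use (\ref{eq:few}). If $G>1/q\ge1/L$, use (\ref{eq:many}). In both cases $M\ge\frac L6(L/p)^{1-1/p}$. As $W_p\le15L$, we get $M/W_p\ge(L/p)^{1-1/p}/90$. The result follows from $90\sqrt{128}<1100$.
\end{proof}

\section{Policies with memory}\label{sec:k}

We now split an optimal bag into classes, in such a way that only $O_p(k)$ classes pass through any node. Within a class, the position of the walker determines its past and future costs up to a relative error $O_p(1/k)$. One more bit prevents these errors from building up. Their first-order effect then cancels, because the flows of the class are preserved.

\subsection{An auxiliary two-state policy}

\begin{lemma}\label{lem:bit}
Let $\Pp$ be a bag with finitely many paths, and let $\xi\ge0$ be edge weights. There is a $2$-state policy with the margins and the flows of $\Pp$ whose collected weight $\Xi$ satisfies, for every $q\ge1$,
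\[
\|\Xi\|_q\le2q\Big(\sum_\wp\Pp(\wp)\,\txi(\wp)^q\Big)^{1/q}.
\]
\end{lemma}

\begin{proof}
Draw $\wp$ from $\Pp$, and let $\xi_1,\dots,\xi_t$ be the weights of its steps. If $\txi(\wp)>0$, select step $r$ with probability $\xi_r/\txi(\wp)$. Give memory $1$ to the nodes before that step and memory $2$ to those after it. If $\txi(\wp)=0$, use memory $1$ throughout. For each path, each of its steps and each pair of memory values, create an arc whose flow is the probability that this combination occurs, omitting arcs of flow zero. All arcs are reachable, so Lemma~\ref{lem:flow} gives a $2$-state policy with the required margins and flows.

The walker switches from memory $1$ to memory $2$ at most once. Let $U$ be the total weight of the path that labels the switching arc, with $U=0$ if there is no switch. By the flow identity of Lemma~\ref{lem:flow}, $U$ has the law of $\txi$ under $\Pp$.

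Condition on the past, and on the walker being in memory $1$ and taking step $r$ of $\wp$, where $\xi_r>0$. It then switches with probability
\begin{equation}\label{eq:switch}
\frac{\xi_r}{\xi_r+\dots+\xi_t}\ge\frac{\xi_r}{\txi(\wp)} .
\end{equation}
Let $Y$ be the weight collected on arcs that start in memory $1$, and $Y_s$ the part collected in the first $s$ steps. If the switch occurs at step $s$, then $Y_s=Y$. By convexity and (\ref{eq:switch}),
\[
\Ex Y^q\le q\,\Ex\sum_s(Y_s-Y_{s-1})\,Y_s^{q-1}\le q\,\Ex[U\,Y^{q-1}].
\]
H\"older's inequality gives $\|Y\|_q\le q\|U\|_q$. This argument does not depend on the memory given to paths of weight zero. By time reversal, it therefore also bounds the weight collected on arcs that end in memory $2$. Every arc is of at least one of the two kinds.
\end{proof}

\subsection{Bags with locally comparable costs}

\begin{lemma}\label{lem:local}
Let $\Pp$ be an optimal bag. Suppose that any two of its paths of positive cost that share a node have costs within a factor $2$ of each other. Then, for every integer $m\ge2$, there is a policy with the same margins, with at most $K_pm$ states, and with
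\[
\|C\|_p\le(1+K_p/m^2)\,W_p .
\]
\end{lemma}

\begin{proof}
\emph{The classes.} Take $u,w$ as in (\ref{eq:dual}). The paths of cost zero form one class, which Lemma~\ref{lem:flow} routes at no cost. A path from $x$ to $y$ with cost $\ell>0$ is put in the class
\[
\big(a,\ \lfloor u_x/\delta_a\rfloor,\ \lfloor w_y/\delta_a\rfloor\big),
\qquad\text{where }a\in\mathbb Z,\quad 2^a\le\ell<2^{a+1},\quad\delta_a=2^{ap}/m .
\]

\emph{Few classes meet each node.} By assumption, at most two values of $a$ occur at a given node. Fix one of them. Consider two paths through the node with this value of $a$, one from $x$ to $y$ and the other from $x'$ to $y'$. By (\ref{eq:swap}), we may name them so that $A'\le A$ and $B\le B'$. Apply (\ref{eq:dual}) to the pair $(x',y)$, and use equality on the two paths. This gives
\begin{align*}
u_{x'}-u_x&\ge(A+B)^p-(A'+B)^p\ge0,\\
w_{y'}-w_y&\ge(A'+B')^p-(A'+B)^p\ge0 .
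\end{align*}
Applied to $(x,y')$, the same inequality shows that both differences are at most $(A+B')^p\le4^pm\delta_a$. The points $(u_x,w_y)$ are therefore totally ordered coordinatewise, and they lie in a square of side $4^pm\delta_a$. Along such a chain, the sum of the two rounded coordinates increases at each change of class. So at most $2\cdot4^pm+3$ classes occur for each $a$, and at most $K_pm$ classes meet the node.

By Lemma~\ref{lem:comb}(b), it now suffices to find for each class a $2$-state policy that stays on the nodes of the class, has its margins, and increases its $p$-th moment by a factor at most $1+K_p/m^2$.

\emph{Reduced costs.} Fix a class of positive cost, and normalize it into a bag. Let $\mathcal X$ and $\mathcal Y$ be its sets of starting and ending nodes. Put
\[
g_i=\min_{x\in\mathcal X}d(x,i),\qquad g'_i=\min_{y\in\mathcal Y}d(i,y),\qquad F_i=g_i+g'_i,
\]
and define nonnegative edge weights by
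\[
r_{ij}=c_{ij}+g_i-g_j,\qquad r'_{ij}=c_{ij}+g'_j-g'_i,\qquad\xi=r+r' .
\]
Consider \emph{any} path from a node $x\in\mathcal X$ to a node $y\in\mathcal Y$, with cost $C$ and with total $\xi$-weight $\Xi$. Telescoping gives
\[
C=g_y+\tilde r=g'_x+\tilde r' .
\]
At a node $i$ of this path, $C-F_i$ is the $r$-weight before $i$ plus the $r'$-weight after $i$. Hence
\begin{equation}\label{eq:F}
(C-\Xi)_+\le F_i\le C .
\end{equation}

If the path belongs to the class and has cost $\ell$, then for each $x'\in\mathcal X$,
\[
d(x',y)^p\ge w_y-u_{x'}\ge\ell^p-\delta_a\ge(1-1/m)\,\ell^p .
\]
So $(1-1/m)\ell\le g_y\le\ell$, and the same holds for $g'_x$ by symmetry. It follows that $\Xi\le2\ell/m\le2^{a+2}/m$ on the paths of the class. It also follows that $2^{a-1}\le g_y\le2^{a+1}$ on $\mathcal Y$. Thus every path from $\mathcal X$ to $\mathcal Y$ satisfies
\begin{equation}\label{eq:C}
2^{a-1}\le C\le2^{a+1}+\Xi .
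\end{equation}
Route the class with the policy of Lemma~\ref{lem:bit} for the weights $\xi$. This policy stays on the nodes of the class. Both under the policy and under the class,
\begin{equation}\label{eq:Xi}
\|\Xi\|_q\le8q\,2^a/m\qquad\text{for all }q\ge1 .
\end{equation}

\emph{Cancellation of the first order.} For a path from $\mathcal X$ to $y\in\mathcal Y$, let
\[
\Lambda=g_y^p+p\sum_{\text{steps }i\to j}F_i^{p-1}\,r_{ij}.
\]
The expectation of $\Lambda$ depends only on the ending law and on the flows. It is therefore the same under the policy and under the class. Moreover,
\[
C^p-\Lambda=p\int_{C-\tilde r}^{C}z^{p-1}\,dz-p\sum_{\text{steps }i\to j}F_i^{p-1}\,r_{ij}.
\]
By (\ref{eq:F}), both terms on the right lie between $p\tilde r\,(C-\Xi)_+^{p-1}$ and $p\tilde r\,C^{p-1}$. Since $\tilde r\le\Xi$, and $1-(1-s)_+^{p-1}\le ps$ for $s\ge0$, we get
\[
|C^p-\Lambda|\le p^2\,\Xi^2\,C^{p-2}\le K_p\,2^{a(p-2)}\,\Xi^2\,(1+2^{-a}\Xi)^p ,
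\]
where the second step uses (\ref{eq:C}). By (\ref{eq:Xi}), the right side has expectation at most $K_p2^{ap}/m^2$ under both laws. The two values of $\Ex C^p$ thus differ by at most $K_p2^{ap}/m^2$. The value for the class is at least $2^{ap}$, which completes the proof.
\end{proof}

\subsection{The general case}

In an arbitrary optimal bag, paths of very different costs may meet. By (\ref{eq:swap}), this happens only near an end of the more expensive path. We therefore cut the paths ever more finely towards their ends.

\begin{proposition}\label{prop:upk}
On every strongly connected graph with nonnegative costs, for all margins and all $k\ge2$,
\[
W_{p,k}\le\min\{2p,\ 1+K_p/k^2\}\,W_p .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:bit}, applied to an optimal bag $\Pp$ with $\xi=c$, gives the factor $2p$. This covers all $k$ below any threshold that depends on $p$. So it suffices to reach the factor $1+K_p/m^2$ with at most $K_pm$ states, for each integer $m\ge2$.

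Let $J=\lceil2\log_2m\rceil$. Cut each path of $\Pp$ where it first reaches the fractions $2^{-j}$ and $1-2^{-j}$ of its cost, for $j=1,\dots,J+1$. Paths of cost zero are cut at their start. Subdivide the directed edges at these finitely many points. This does not change $W_p$. Also, a policy with the original margins on the subdivided graph, observed at the original nodes only, is a policy on $\mathcal G$ with the same memory and the same cost.

Each interval $[s,t]$ between consecutive fractions, including $0$ and $1$, defines a bag of pieces with $L^p$ cost $(t-s)W_p$. This bag is optimal for its own margins. Otherwise we could replace it by a better one and concatenate the bags, and Minkowski's inequality would contradict the optimality of $\Pp$.

Consider the interval $[2^{-j-1},2^{-j}]$ or its mirror image, where $1\le j\le J$. It satisfies $t\le2s$ and $1-s\le2(1-t)$. Suppose that two of its pieces share a node, and come from paths of costs $\ell>0$ and $\ell'>2\ell$. At that node,
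\[
A'\ge s\ell'>t\ell\ge A\qquad\text{and}\qquad B'\ge(1-t)\ell'>(1-s)\ell\ge B,
\]
which contradicts (\ref{eq:swap}). So Lemma~\ref{lem:local} applies to this bag. We use it with $m_j=\lceil m2^{-j/4}\rceil$. Since $m2^{-J/4}>1$, we have $2\le m_j\le2m2^{-j/4}$.

For the two outermost intervals, of length $2^{-J-1}$ each, use Lemma~\ref{lem:bit} with $\xi=c$. Run all these policies in succession, as in Lemma~\ref{lem:comb}(a). The number of states is at most $4+2K_p\sum_jm_j$, which is $O_p(m)$. The lengths of the intervals sum to one, so
\[
\|C\|_p\le\Big(1+2\sum_{j=1}^J2^{-j-1}\,\frac{K_p\,2^{j/2}}{m^2}+2p\,2^{-J}\Big)W_p .
\]
The factor on the right is $1+O_p(m^{-2})$.
\end{proof}

\subsection{A matching lower bound}

\begin{proposition}\label{prop:lowk}
Let $k\ge1$ and $n\ge4k$. On the undirected line with $n$ nodes and unit costs, there are margins such that $W_p>0$ and
\[
W_{p,k}\ge(1+c_p/k^2)\,W_p .
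\]
\end{proposition}

\begin{proof}
Put $L=2k$. Let $\sI$ be uniform on $\{1,\dots,L\}$ and $\sO$ uniform on $\{L+1,\dots,2L\}$. For any bag, the displacement $Z=E-S$ is positive, is at most the cost, and has mean $L$. Jensen's inequality and the shift by $L$ show that $W_p=L$.

Under a $k$-state policy, let $N$ be the memory state at the first visit to node $L+1$. Given $N$, the nodes $S$ and $E$ are independent. Therefore
\[
\Pr(Z=L)=\sum_{s=1}^k\sum_{x=1}^L\Pr(S=x,N=s)\Pr(E=x+L\mid N=s)\le\frac kL=\frac12 .
\]
The convex function $z\mapsto z^p-L^p-pL^{p-1}(z-L)$ has its minimum, zero, at $L$. By Taylor's formula it is at least $c_pL^{p-2}$ at $L\pm1$, hence at every positive integer other than $L$. Thus $\Ex C^p\ge\Ex Z^p\ge L^p+\frac12c_pL^{p-2}$. Taking $p$-th roots gives the result.
\end{proof}

\section{Some illustrations}\label{sec:ill}

\subsection{Policies of minimal expected cost}

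At low temperature, the models of \citet{GKS} aim at a flow of minimal expected cost. With $D=1$, the linear program in Proposition~\ref{prop:up1} is exactly this minimum-cost flow problem. A memoryless policy coincides, on the nodes it visits, with the chain built from its own flows. So (\ref{eq:Th}) shows that every memoryless policy of minimal expected cost satisfies
\[
\|C\|_p\le3\,n^{1-1/p}\,W_p .
\]
This order is attained on the comb with $D=1$, which has $n=2q+2$ nodes. Its only minimum-cost flow sends mass $1/q$ from the first tip to the last one, and leaves the rest in place. Hence $\|C\|_p\ge q^{1-1/p}$, while $W_p\le3$.

For the root mean square cost, the worst-case ratios to $W_2$ are therefore as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Policy & Worst-case ratio\\
\hline
Memoryless, of minimal expected cost & $\Theta(n^{1/2})$\\
Best memoryless & $\Theta(n^{1/4})$\\
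Best with $k$ states, $2\le k\le n/4$ & $1+\Theta(k^{-2})$\\
\hline
\end{tabular}
\end{center}

\subsection{The comb with one bit}

The comb also shows what a memoryless walker is missing: inside a tooth, it does not know whether it is leaving or arriving. Give it memory $1$ while it climbs to the base of its own tooth. Give it memory $2$ while it follows the spine and descends the next tooth. Every trip then costs exactly $3D$, and the loss found in Proposition~\ref{prop:low1} disappears.

\section{Conclusion}\label{sec:concl}

A killed Markov process is enough to solve the transport problem on a graph when only the expected cost matters. For each fixed $1<p<\infty$, the best such process can exceed $W_p$ by a factor of order $n^{(p-1)/(2p)}$, and by no more. With $k\ge2$ memory states the loss is bounded independently of the graph, and for $n\ge4k$ its worst-case relative size is of order $1/k^2$.

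Two questions remain open. The first is the exact dependence on $p$: the two bounds for memoryless policies differ by a factor $O(p)$, and the constants $K_p$ were not optimized. The second is the case $p=\infty$. The policies built here may make arbitrarily long trips with small probability, and we do not know whether a bounded memory can always keep the longest trip within a constant factor of its optimum.

\end{document}
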